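# Spurious eigenvalues and a sharp shape threshold for the generalized shrinkage inverse-Wishart posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized shrinkage inverse-Wishart (gSIW) prior is designed for a spiked covariance whose dimension $p$ is much larger than the sample size $n$. Its known posterior rates require the shape parameter $a$ of the non-spiked eigenvalues to dominate $n^{3/2}p$.

We study how far this requirement can be relaxed when the prior scale is fixed and the other parameters grow at most polynomially in $n$. Consider well-separated spikes of a common order exceeding $p/n$, with the bias-correcting choice of the spiked shapes. Among shapes of order at least $n$, the threshold is $\min(\sqrt{np},n^{3/2})$. The eigenvalue and covariance rates hold from this order on, without their $n^\delta$ factors. Below it, these rates fail in a single-spike example.

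The failure is caused by spurious eigenvalues. Suppose that the non-spiked eigenvalues share one shape $a$, their prior mean stays below the true noise level, $ap/n^2\to\infty$, and the spikes are $o(p)$. We prove that a posterior draw then contains a plateau of nearly equal eigenvalues, and we find its length and height with exact constants. For the original shrinkage inverse-Wishart prior with fixed $a>2$, the length is asymptotically $n^2/\{4(a-2)\log(p/n^2)\}$, far more than the sample size.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma_0)$ vectors in $\mathbb R^p$. In the spiked model of Johnstone (2001), $k$ eigenvalues of $\Sigma_0$ are large and the others are bounded. When $p/n\to\infty$, the leading sample eigenvalues are shifted upward by an amount of order $p/n$. Wang and Fan (2017) quantified this shift and corrected it.

In the Bayesian literature, Berger, Sun and Song (2020) introduced the shrinkage inverse-Wishart (SIW) prior, which removes the repulsion between eigenvalues. Lee et al. (2024) corrected the eigenvalue bias of the inverse-Wishart posterior. Kim, Lee, Park and Lee (2025), henceforth KLPL, gave each eigenvalue its own shape parameter and obtained posterior rates for the resulting gSIW prior. More recently, Kim and Lee (2026) reached the same eigenvalue and eigenvector rates with a factor-model prior, and Yekutieli et al. (2026) proposed to learn the eigenvalue distribution with a Pólya tree. These two papers use different priors and do not weaken the conditions for the gSIW posterior.

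The theory of KLPL assumes that the non-spiked shape $a$ dominates $n^{3/2}p$. Their simulations use $a=p/2$ for the gSIW prior and $a=4$ for the SIW prior. It is therefore natural to ask how large $a$ has to be, and what the posterior does when $a$ is smaller.

In this paper, we show that the posterior can respond to a noise level above the prior mean by creating spurious eigenvalues. Theorem 3.1 gives their number and size when the non-spiked shapes are equal, $ap/n^2\to\infty$ and the spikes are $o(p)$. This yields a lower bound for the Frobenius loss. For $a$ of order at least $n$ and spikes that dominate $p/a$, Theorem 3.3 shows that the non-spiked eigenvalues also pull each posterior spike down, by an amount of order $p/a$ when their shapes are equal. For the bias-corrected prior of KLPL, these results identify $\min(\sqrt{np},n^{3/2})$ as the threshold among shapes of order at least $n$. All our results assume a fixed prior scale and polynomial growth of the parameters, which KLPL do not assume.

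The mechanism is related to condensation in heavy-tailed sums. A scalar sum conditioned to be large typically places the excess in one summand (Armendáriz and Loulakis, 2011; Godrèche, 2019). With truncated summands, it uses the fewest large summands possible (Kerriou and Mörters, 2022). Our summands are rank-one $n\times n$ matrices, and their sum is close to a multiple of the identity. About $n$ large summands would suffice, but the posterior can use almost $n^2$.

Section 2 describes the posterior, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 The gSIW prior and its posterior

### 2.1 Notation

We write $x_n\prec y_n$ for $x_n=o(y_n)$, $x_n\preccurlyeq y_n$ for $x_n=O(y_n)$, and $x_n\asymp y_n$ when both $x_n\preccurlyeq y_n$ and $y_n\preccurlyeq x_n$. The positive constants $c,C$ may change between occurrences. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

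For $t>0$, $s_t(A)$ is the $\lceil t\rceil$-th largest singular value of $A$. Weyl's inequalities give $s_{t+u}(A+B)\le s_t(A)+s_u(B)$ and $s_{t+u}(AB)\le s_t(A)s_u(B)$. A *uniform frame* is a uniformly distributed matrix with orthonormal columns. The vectors $z_1,z_2,\dots$ are independent $N(0,I_n)$.

### 2.2 Generalized shrinkage inverse-Wishart prior

We use the version analyzed by KLPL, with $b=1$ and $H=hI_p$ in their notation. Thus $\Sigma=U\Lambda U^T$, where $U$ is Haar distributed on $O(p)$ and the diagonal entries of $\Lambda$ are, independently,
$$\lambda_i\sim\mathrm{InvGam}(a_i-1,h/2).$$
Equal shapes give the SIW prior. We denote the prior by $\Pi$, the posterior by $\Pi_n$, and posterior expectation by $E_n$. The ordered eigenvalues of $\Sigma$ are $\lambda_{(1)}\ge\dots\ge\lambda_{(p)}$, with eigenvectors $\xi_{(i)}$. The ordered eigenpairs of $\Sigma_0$ and of the sample covariance $S$ are $(\lambda_{0,i},\xi_{0,i})$ and $(\hat\lambda_i,\hat\xi_i)$.

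Put $w_i=n\hat\lambda_i$, $W=\mathrm{diag}(w_1,\dots,w_p)$ and $\Gamma=(\hat\xi_1,\dots,\hat\xi_p)^TU$. Let
$$V=\Gamma^TW\Gamma,\qquad c_i=h+V_{ii},\qquad b_i=a_i+n/2-1 .$$
By conjugacy,
$$\Pi_n(d\Gamma)\propto\prod_{i=1}^pc_i^{-b_i}(d\Gamma),\qquad \lambda_i=\frac{c_i}{2\gamma_i},\tag{1}$$
where the $\gamma_i\sim\mathrm{Gamma}(b_i,1)$ are independent of each other and of $\Gamma$.

### 2.3 Integrated likelihood

Let $G=(X_i^TX_j)_{i,j\le n}$, whose eigenvalues are $w_1,\dots,w_n$. After $U$ is integrated out, the likelihood of $\Lambda$ is proportional to $f_\Lambda(G)$, where $f_\Lambda$ is the density of $\sum_i\lambda_iz_iz_i^T$. Define Stein's loss by
$$D(\Phi,\Psi)=\mathrm{tr}(\Psi^{-1}\Phi)-\log\det(\Psi^{-1}\Phi)-n\ \ge0,$$
with $D=\infty$ if $\Phi$ is not positive definite. For real $r\ge n$, let $K_r=(r/2e)^{rn/2}/\Gamma_n(r/2)$, where $\Gamma_n$ is the multivariate gamma function.

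The following identity is a direct consequence of the classical polar decomposition of a Gaussian matrix (Chikuse, 2003).

**Lemma 2.1.** *Let $\Lambda$ be an $r\times r$ positive diagonal matrix with $r\ge n$. Let $O$ be a uniform $r\times n$ frame and $\Psi=O^T\Lambda O$. Then, for positive definite $G$,*
$$f_\Lambda(G)=K_r(\det G)^{-(n+1)/2}\,E\exp\{-\tfrac r2D(G/r,\Psi)\}.$$

*Proof.* A standard Gaussian $r\times n$ matrix can be written as $OA^{1/2}$, with $A\sim\mathrm{Wishart}_n(r,I)$ independent of $O$. Hence $f_\Lambda$ is the density of $A^{1/2}\Psi A^{1/2}$. This matrix has the same eigenvalues as $\Psi^{1/2}A\Psi^{1/2}$, and both laws are orthogonally invariant, so the laws agree. The formula is the $\mathrm{Wishart}_n(r,\Psi)$ density averaged over $\Psi$. ∎

## 3 Main Results

Write $a=a_n$, $\bar d=p^{-1}\sum_{i>k}\lambda_{0,i}$ and $d=p/(n\lambda_{0,1})$. We use the following conditions.

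- **A1.** $k$ is fixed, $n\to\infty$ and $n/p\to0$.
- **A2.** $c_0\le\lambda_{0,i}\le C_0$ for $i>k$, with positive constants $c_0,C_0$.
- **A3.** $\lambda_{0,1}\asymp\lambda_{0,k}$, and $\lambda_{0,j+1}\le(1-\delta_0)\lambda_{0,j}$ for $j\le k$ and a constant $\delta_0>0$.
- **A4.** $d$ is bounded.
- **A5.** $2\le a_1\le\dots\le a_k\le a_{k+1}=\dots=a_n\le a_{n+1}=\dots=a_p$, and $a_k\prec n$.
- **A6.** $h>0$ is fixed, and $p$, $\lambda_{0,1}$ and $a_p$ are bounded by a fixed power of $n$.

Apart from $a_1\ge2$, conditions A1–A5 are assumed in the theorems of KLPL. Condition A6 is additional. The shapes $a_1,\dots,a_k$ may depend on the data, in which case A5 is required with probability tending to one.

### 3.1 Spurious eigenvalues

Suppose that $a_p=a>2$. The prior mean of a non-spiked eigenvalue is $\mu=h/(2a-4)$. Put
$$\Delta=\bar d-\mu,\qquad \nu=\frac n{n+2a},\qquad \ell=\log\frac{pa^2}{(n+a)^2},\qquad \rho=(a-2)\ell .$$

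To sketch the argument, suppose that $r$ large eigenvalues account for the excess noise level $\Delta$. Each costs a factor of about $e^{-\rho}$ in prior probability. By Lemma 2.1, the best likelihood they can produce is proportional to $K_r$. The posterior should therefore maximize $K_re^{-r\rho}$ over $r\ge n$. The logarithmic derivative of $K_r$ is asymptotic to $\frac n2\phi(n/r)$, where
$$\phi(y)=1+\frac{1-y}y\log(1-y)=\sum_{j\ge1}\frac{y^j}{j(j+1)}$$
increases from $0$ to $1$ on $[0,1]$. Accordingly, define $m\ge n$ and $L$ by
$$\phi\Big(\frac nm\Big)=\frac{2\rho}n\wedge1,\qquad L=\frac{\nu\Delta p}m .$$

**Theorem 3.1.** *Assume A1, A2, A5 and A6, with $k\ge0$. Suppose that $a_p=a>2$, $\liminf\Delta>0$, $ap\succ n^2$ and $\lambda_{0,1}\prec p$. For every $\epsilon>0$, the posterior probability that*
$$\sum_{k<i\le m}|\lambda_{(i)}-L|\le\epsilon mL,\qquad \lambda_{(\lceil(1+\epsilon)m\rceil)}\le\epsilon L,\qquad\Big|\sum_{i>m}\lambda_{(i)}-\mu p\Big|\le\epsilon mL$$
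*tends to one in probability.*

**Corollary 3.2.** *If also $a\prec p$, then $L\to\infty$ and, for every $\epsilon>0$,*
$$\Pi_n\big(\|\Sigma-\Sigma_0\|_F^2\ge(1-\epsilon)mL^2\big)\to1\quad\text{in probability}.$$

The two extreme regimes have the following asymptotic values.

| Regime | Length $m$ | Height $L$ | Lower bound $mL^2$ |
|---|---|---|---|
| $\rho\prec n$ | $n^2/(4\rho)$ | $4\Delta\rho p/n^2$ | $4\Delta^2\rho p^2/n^2$ |
| $\rho\ge n/2$ | $n$ | $\bar dp/(n+2a)$ | $\bar d^2np^2/(n+2a)^2$ |

For example, the SIW prior in the simulations of KLPL has $a=h=4$. Its mean $\mu=1$ happens to equal the noise level used there. Take instead $\Sigma_0=2I_p$ and $p=n^3$. A posterior draw then has about $n^2/(8\log n)$ eigenvalues of size about $8n\log n$, although $\Sigma_0$ has no spike.

Increasing $a$ at first makes the lower bound larger. When $\rho\ge n/2$ and $a\prec n$, it equals $\bar d^2p^2/n$ to leading order, which is the risk of the sample covariance itself.

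### 3.2 The threshold for the shape parameter

**Theorem 3.3.** *Assume A1–A6, with $k\ge1$. Suppose that $a\succcurlyeq n$ and $a\lambda_{0,1}\succ p$. For $j\le k$, on events whose probability tends to one,*
$$E_n\lambda_{(j)}=\frac{n\hat\lambda_j}{n+2a_j-4}-\alpha_j\frac{\bar dp}{n+2a}+O\Big(\frac{\lambda_{0,1}}n\Big),\tag{2}$$
*where $0\le\alpha_j\le1+o(1)$, and $\alpha_j\to1$ if $a_p=a$. Moreover,*
$$E_n\big[1-(\xi_{0,j}^T\xi_{(j)})^2\big]=O_p(d+n^{-1}),\tag{3}$$
$$E_n\|\Sigma-\Sigma_0\|_F^2=O_p\Big(p+\lambda_{0,1}^2\Big(d+\frac1n+\frac{a_k^2}{n^2}\Big)+\frac{np^2}{a^2}\Big).\tag{4}$$

Bound (3) is the eigenvector rate in Theorem 3.5 of KLPL. For the eigenvalues, KLPL remove the sample bias by choosing
$$2a_j-4=\frac{nt}{\hat\lambda_j-t}\quad(j\le k),\qquad \hat\lambda_n\le t\le\hat\lambda_{k+1}.\tag{5}$$
With this choice, $a_k\prec n$ is equivalent to $d\to0$. The first term in (2) becomes $\hat\lambda_j-t$, so the second term is an overcorrection. Consider the rates
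$$E_n\Big[\frac{\lambda_{(j)}-\lambda_{0,j}}{\lambda_{0,j}}\Big]=O_p\Big(\frac1{\lambda_{0,j}}\sqrt{\frac pn}+\frac1{\sqrt n}\Big),\tag{6}$$
$$E_n\|\Sigma-\Sigma_0\|_F^2=O_p\Big(p+\frac{p\lambda_{0,1}}n+\frac{\lambda_{0,1}^2}n\Big).\tag{7}$$
Theorem 3.4 and Corollary 3.6 of KLPL give these for $a\succ n^{3/2}p$, with the last terms multiplied by $n^\delta$ and $n^{2\delta}$ for arbitrarily small $\delta>0$.

**Corollary 3.4.** *Assume A1, A2 and A6. Use the shapes (5), with non-spiked shapes as in A5 and $a\succcurlyeq n$. Let $a^*=\sqrt{np}\wedge n^{3/2}$.*

*(i) If $a\succcurlyeq a^*$, then (3), (6) and (7) hold whenever A3 holds and $d\to0$.*

*(ii) If $a_p=a\prec a^*$, then (6) and (7) both fail for $k=1$ and $\lambda_{0,1}=\sqrt{a^*/a}\;p/n$. For small $\delta$, (7) fails even with the factor $n^{2\delta}$. If $a\le n^{-c}a^*$ for some $c>0$, then (6) also fails with the factor $n^\delta$.*

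The requirement on $a$ is thus reduced by a factor of at least $p$, and $a=n^{3/2}$ suffices in every polynomial dimension. Part (i) also covers the non-spiked shapes $a_n=p/2$ and $a_p=2p$ used in the simulations of KLPL.

The covariance rate can fail for much smaller shapes as well. Under the assumptions of Theorem 3.1 with $a\preccurlyeq n$, we have $mL^2\asymp(\rho\wedge n)p^2/n^2\succ p+p^2/n^2$. Hence (7) fails for $\lambda_{0,1}\asymp p/n$, for any spiked shapes allowed by A5.

## 4 Conclusion

Under A6, we located the threshold $\sqrt{np}\wedge n^{3/2}$ for the rates of the bias-corrected gSIW posterior, among shapes of order at least $n$. We also described the spurious eigenvalues that arise when the prior mean is below the noise level. A large shape does not remove these eigenvalues, but lowers their height to about $\bar dp/(2a)$.

Theorem 3.1 does not cover $\Delta\le0$, $ap\preccurlyeq n^2$ or $a_p>a_n$. The exact bias of the spikes for $a\prec n$ is also left open.

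## Appendix

### Asymptotic properties of the sample covariance

**Lemma A.1.** *Let $B=\sum_ix_iz_iz_i^T$, where $0\le x_i\le\tau$ and $\sum_ix_i=T$. For integers $1\le q\le n$ and $u>0$,*
$$P\{s_q(B-TI)\ge u\}\le\exp\Big[q\Big\{Cn-\frac{cu^2}{\tau(T+u)}\Big\}\Big].$$

*Proof.* On this event, the supremum of $\mathrm{tr}\{U_1^T(B-TI)U_2\}$ over $n\times q$ matrices of spectral norm at most one is at least $qu$. Restricting each matrix to a $1/4$-net of size at most $9^{nq}$ loses at most a factor of two. For fixed $U_1,U_2$, the trace has the form $\sum_{i,l}x_i\beta_l(\chi^2_{il}-1)$, with independent $\chi^2_1$ variables, $|\beta_l|\le1$ and $\sum_l\beta_l^2\le q$. Apply Bernstein's inequality and a union bound. ∎

The data satisfy $G\overset d=\sum_i\lambda_{0,i}z_iz_i^T$. Apply Lemma A.1 with $q=1$ to the terms $i>k$. The Gram matrix of $z_1,\dots,z_k$ is $n\{I+O_p(n^{-1/2})\}$. Weyl's inequalities therefore give, with probability tending to one,
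$$w_j=\begin{cases}n\lambda_{0,j}\{1+O_p(n^{-1/2})\}+\bar dp+O(\sqrt{np}),&j\le k,\\ \bar dp+O(\sqrt{np}),&k<j\le n.\end{cases}\tag{8}$$
From now on we fix data satisfying (8), with the $O_p$ terms at most $n^{-1/3}$ in absolute value. All posterior estimates are uniform over such data. Identities between densities hold almost everywhere, which suffices.

For Gaussian samples, Koltchinskii and Lounici (2017) prove $E\|S-\Sigma_0\|\le C\|\Sigma_0\|(\sqrt{r_0/n}\vee r_0/n)$, where $r_0=\mathrm{tr}\,\Sigma_0/\|\Sigma_0\|$. Under A1–A4, the Weyl and Davis–Kahan inequalities then give
$$(\hat\lambda_j/\lambda_{0,j}-1)^2+1-(\xi_{0,j}^T\hat\xi_j)^2=O_p(d+n^{-1}),\qquad j\le k.\tag{9}$$

### Properties of the prior

Let $\pi_a$ be the $\mathrm{InvGam}(a-1,h/2)$ density, and set $\tau=L/\ell^4$.

**Lemma A.2.** *Under the assumptions of Theorem 3.1, the following hold for large $n$.*

*(i) We have $\ell\to\infty$, $m\asymp n\vee(n^2/\rho)$, $m\rho\ge n^2/4$ and $n\mu\prec m\prec p$. Also $\mu p\preccurlyeq mL$, $\log(L/\mu)\sim\ell$, $\log(p/m)\le2\ell$ and $p/\tau\succcurlyeq m\ell^4\succ n\log n$.*

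*(ii) If $x=Le^{o(\ell)}$, then $x\pi_a(x)$ and $\int_x^\infty\pi_a$ are both of the form $(m/p)e^{-\rho(1+o(1))}$.*

*(iii) Let $x_1,\dots,x_s$ be independent draws from $\pi_a$ conditioned on $(0,\tau]$, where $p-k-m\ell^2\le s\le p$. For fixed $\epsilon>0$,*
$$P\Big(\Big|\sum_ix_i-\mu p\Big|>\epsilon mL\Big)\le2e^{-\epsilon m\rho\ell^2/2}.$$

*(iv) $K_r$ is increasing, and $\log(K_r/K_m)\le(1+o(1))m\rho\log(r/m)$ uniformly in $r\ge n$.*

*Proof.* (i) Since $\mu<C_0$, we have $a-2\asymp a$ and $\mu\asymp1/a\preccurlyeq\nu$. Also $e^\ell\asymp p(a\wedge n)^2/n^2\succ a\wedge n$, and $\ell=O(\log n)$. The bounds $y/2\le\phi(y)\le y$ give the statements about $m$. They also give $L/\mu\asymp p(a\wedge n)(\rho\wedge n)/n^2$. Hence
$$\log(L/\mu)=\ell+O(\log\ell),\qquad\log(p/m)=\log(L/\mu)-\log(a\wedge n)+O(1).\tag{10}$$
Finally, $m\succcurlyeq n^{3/2}/\ell$ if $a\le\sqrt n$, and $\ell\succcurlyeq\log n$ otherwise. In both cases $m\ell^4\succ n\log n$.

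(ii) Use $h/2=(a-2)\mu$ and Stirling's formula. For $x\ge\mu$, both quantities equal $(\mu/x)^{a-1}e^{O(a)}$. Now apply (10).

(iii) Put $\beta=(a-2)/\ell$ and $\theta=\beta/\tau$. For $|u|\le\theta$, consider the law on $(0,\tau]$ with density proportional to $e^{ux}\pi_a(x)$. Since $|u|\le\beta/x$ there, it lies in likelihood-ratio order between the laws on $(0,\tau]$ proportional to $x^{\pm\beta}\pi_a(x)$.

These are truncated inverse-gamma laws with untruncated means $\mu/(1\mp1/\ell)$. Truncation at $\tau\succ\mu$ changes the means by a factor $1+o(1)$. Integrating the tilted mean in $u$ gives $\log Ee^{\pm\theta x_1}=\pm\theta\mu(1+o(1))$. Since $s\mu=\mu p+o(mL)$, $\mu p\preccurlyeq mL$ and $\theta mL=m\rho\ell^2$, Chernoff's bound proves the claim.

(iv) The digamma function satisfies $|\psi(x)-\log x|\le1/x$. Comparing a sum with an integral,
$$\frac{d\log K_r}{dr}=\frac12\sum_{j=0}^{n-1}\Big\{\log\frac r2-\psi\Big(\frac{r-j}2\Big)\Big\}=\frac n2\phi\Big(\frac nr\Big)+O\Big(\frac{n\log n}r\Big).$$
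The relative error is $O(n^{-1}\log n)$. Since $\phi(y)/y$ is increasing, $\frac n2\phi(n/r)$ is at most $m\rho/r$ for $r\ge m$, and at least $m\rho/r$ for $n\le r<m$. Integrate from $m$ to $r$. ∎

### Probability bounds on the orthogonal group

**Lemma A.3.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $O$ be a uniform $r\times j$ frame, let $R$ be a fixed $q\times r$ matrix with orthonormal rows, and let $F$ be a fixed $q\times j$ matrix. If $j\le q\wedge(r/2)$ and $j$ is large, then*
$$P\{s_{c_1j}(RO-F)\le c_1\sqrt{q/r}\}\le e^{-c_1j^2}.$$

*Proof.* Write $O=\Xi(\Xi^T\Xi)^{-1/2}$ with $\Xi$ standard Gaussian. The standard bounds on Gaussian singular values show that $\|RO\|^2\le Cq/r$ and $\|RO\|_F^2\ge qj/(Cr)$ with probability at least $1/2$.

Let $d_i$ denote Frobenius distance to the matrices of rank at most $i$, and take $i=\lfloor j/(4C^2)\rfloor$. On the preceding event, $d_{2i}(RO)^2\ge qj/(2Cr)$. Since $O\overset d=-O$ and
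$$2d_{2i}(RO)\le d_i(RO-F)+d_i(-RO-F),$$
we get $Ed_i(RO-F)\ge c\sqrt{qj/r}$.

A function on $SO(r)$ that is $1$-Lipschitz in Frobenius norm falls $u$ below its mean with probability at most $e^{-(r-2)u^2/24}$ (Meckes, 2019, Theorem 5.17). Apply this to $d_i(RO-F)$ with $u$ equal to half its mean, and use $d_i^2\le js_{i+1}^2$. ∎

**Lemma A.4.** *For every $\epsilon\in(0,1/2)$ there is $\delta>0$ such that the following holds for large $n$. In Lemma 2.1, suppose that at least $\epsilon r$ diagonal entries of $\Lambda$ are at most $1-\epsilon$. If $\Phi$ is fixed and symmetric with $s_{\delta n}(\Phi-I)\le\delta$, then*
$$P\{D(\Phi,\Psi)\le\delta^3n^2/r\}\le e^{-\delta n^2}.$$

*Proof.* We may assume that $\Phi$ is positive definite. On the event in question, fewer than $\delta n$ eigenvalues $x$ of $\Psi^{-1}\Phi$ satisfy $x-1-\log x>\delta^2n/r$. For small $\delta$, this gives $s_{\delta n}(\Phi^{-1/2}\Psi\Phi^{-1/2}-I)\le2\delta\sqrt{n/r}$. By Weyl's inequalities,
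$$s_{3\delta n}(\Psi-\Phi)\le3\delta\sqrt{n/r},\qquad s_{4\delta n}(\Psi-I)\le4\delta.\tag{11}$$

Let $O_1$ consist of the first $j_1=\lfloor\epsilon n/2\rfloor$ columns of $O$, and $O_2$ of the next $j_2=\lfloor c_1j_1/2\rfloor$. Partition $\Psi$ and $\Phi$ accordingly, and put
$$A=(I-O_1O_1^T)\Lambda O_1=(\Lambda-I)O_1-O_1(\Psi_{11}-I).$$
Apply Lemma A.3 to $O_1$, with $R$ selecting the coordinates where $\lambda_i\le1-\epsilon$. Outside probability $e^{-c_1j_1^2}$, we obtain $s_{c_1j_1}((\Lambda-I)O_1)\ge c_1\epsilon^{3/2}$. For small $\delta$, this and (11) imply $s_{j_2}(A)\ge c_2:=c_1\epsilon^{3/2}/2$.

Condition on any $O_1$ for which $s_{j_2}(A)\ge c_2$. The singular value decomposition provides a $j_2\times j_1$ matrix $H$ with $\|H\|\le1/c_2$ such that $HA^T$ has orthonormal rows. These rows are orthogonal to the columns of $O_1$, and $\Psi_{12}=A^TO_2$. Lemma A.3, applied in the orthogonal complement of $O_1$, gives
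$$s_{c_1j_2}(\Psi_{12}-\Phi_{12})\ge c_1c_2\sqrt{j_2/r}$$
outside probability $e^{-c_1j_2^2}$. For small $\delta$, this contradicts (11). ∎

The next lemma uses integration by parts on $O(p)$, in the manner of Stein and Schwinger–Dyson identities. The test function is a minor of $\Gamma$.

**Lemma A.5.** *Fix $\lambda_1\ge\dots\ge\lambda_p>0$, and let $\Gamma$ have density proportional to $\exp\{-\frac12\mathrm{tr}(\Lambda^{-1}V)\}$. Suppose that $\lambda_r>\lambda_{r+1}$ and $g=w_r-w_{r+1}>0$. Let $\kappa$ and $\bar\kappa$ be the maximum and the sum of*
$$\kappa_{ij}=(\lambda_j^{-1}-\lambda_i^{-1})^{-1},\qquad i\le r<j.$$
*Let $\Gamma^{(r)}$ be the leading $r\times r$ block of $\Gamma$, and put*
$$M=\det\Gamma^{(r)},\qquad x=1-M^2,\qquad u=r-\|\Gamma^{(r)}\|_F^2,\qquad Z=\sum_{i\le r}(w_i-V_{ii}).$$
*Then $gx\le gu\le Z\le rw_1x$. For $\theta=g/(4\kappa)$ and $s>0$,*
$$\big|E[M^2(Z-\bar\kappa)]\big|\le\kappa,\qquad E\big[M^2;\ x\ge2\bar\kappa/g+s\big]\le\frac{e^{-\theta s}}{\theta s}.\tag{12}$$

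*Proof.* The squared singular values of $\Gamma^{(r)}$ lie in $[0,1]$, so $x\le u\le rx$. With $P_l=\sum_{i\le r}\Gamma_{li}^2$, we have $Z=\sum_{l\le r}w_l(1-P_l)-\sum_{l>r}w_lP_l$. The weights in each sum add up to $u$, so $gu\le Z\le w_1u$.

For $i\le r<j$, let $\partial_{ij}$ differentiate the rotation of column $i$ toward column $j$. The derivative of the log density is $V_{ij}/\kappa_{ij}$. The derivative $\partial_{ij}M$ is the minor with column $i$ replaced by column $j$. Consequently,
$$\partial_{ij}^2M=-M,\qquad\sum_{i\le r<j}(\partial_{ij}M)^2\le x,\qquad\sum_{i\le r<j}V_{ij}\partial_{ij}M=ZM.$$
The inequality follows from the Cauchy–Binet formula. The last identity follows from multilinearity and $\sum_{j>r}V_{ij}\Gamma_{\cdot j}=W\Gamma_{\cdot i}-\sum_{l\le r}V_{il}\Gamma_{\cdot l}$.

For smooth $F$, integrate $\kappa_{ij}\partial_{ij}\{F(M)\partial_{ij}M\}$ by parts and sum over the pairs. This gives
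$$E\big[F'(M)v+F(M)M(Z-\bar\kappa)\big]=0,\qquad v=\sum\kappa_{ij}(\partial_{ij}M)^2\in[0,\kappa x].$$
The choice $F(y)=y$ proves the first bound in (12). The choice $F(y)=ye^{\theta(1-y^2)}$ gives $E[M^2e^{\theta x}(x-x_0)]\le0$, where $x_0=2\bar\kappa/g$. The negative part of this integrand is at most $e^{\theta x_0}/\theta$, which proves the second bound. ∎

**Lemma A.6.** *Assume A1, A2, A5 and A6, and let $\epsilon,\delta\in(0,1)$.*

*(i) For $j<i$, $\Pi_n\{c_i>(1+\epsilon)c_j\}\le(1+\epsilon)^{-(a_i-a_j)}$.*

*(ii) For $i<j\le k$, $\Pi_n(V_{ij}^2>\epsilon c_ic_j)\le n^C(1-\epsilon)^{n/2}$.*

*(iii) Let $M_I$ be the minor of $\Gamma$ with rows $1,\dots,r$ and columns $I$, where $|I|=r\le k$. Then $\Pi_n(|M_I|\le\delta)\le n^C\delta^{1/(2k)}$.*

*Proof.* Exchanging columns $i$ and $j$ preserves Haar measure and multiplies the density in (1) by $(c_i/c_j)^{a_i-a_j}$. This proves (i).

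Next, rotate at most $k$ disjoint pairs of columns through a common angle, and condition on the orbit. By A6, the log density in (1) is $n^C$-Lipschitz in the angle. The conditional density of the angle is therefore at most $n^C$ times the ratio of the density to its maximum on the orbit.

For (ii), rotate columns $i$ and $j$. The quantity $c_ic_j-V_{ij}^2$ is constant, and the density is proportional to $(c_ic_j)^{-b_i}c_j^{-(b_j-b_i)}$. Both factors are maximal when $V_{ij}=0$ and $c_j\le c_i$. On the event in (ii), the ratio to the maximum is at most $(1-\epsilon)^{b_i}$.

For (iii), the Cauchy–Binet formula shows that $|M_{I'}|\ge p^{-k/2}$ for some $I'$. Fix $I'$, and rotate the columns in $I\setminus I'$ toward those in $I'\setminus I$. On any orbit that meets $\{|M_{I'}|\ge p^{-k/2}\}$, the minor $M_I$ is a trigonometric polynomial of degree at most $k$ with maximal modulus at least $p^{-k/2}$. Factoring it into at most $2k$ linear factors on the unit circle shows that $\{|M_I|\le\delta\}$ has length at most $C(\delta p^{k/2})^{1/(2k)}$. Sum over the at most $p^k$ sets $I'$. ∎

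### Proof of Theorem 3.1

Let $\lambda_{[1]}\ge\lambda_{[2]}\ge\cdots$ be the ordered values of $\lambda_{k+1},\dots,\lambda_p$. Let $N$ be the number of them that exceed $\tau$, and put $J=K_m(\Delta p)^{-n(n+1)/2}$. By invariance, take $G$ diagonal. We use Lemma A.2(i) throughout.

**Step 1: a lower bound for the marginal likelihood.** We show that
$$\int f_\Lambda(G)\,\Pi(d\Lambda)\ge Je^{-m\rho(1+o(1))}.\tag{13}$$
Select $r=\lceil m\rceil$ indices greater than $k$. Let $B$ be the sum of $\lambda_iz_iz_i^T$ over the unselected indices, under the prior. Consider the event on which:

- $\|\sqrt{\lambda_j}z_j-\sqrt{w_j-w_{k+1}}\,e_j\|\le w_1^{-1/2}$ for $j\le k$, where $e_j$ is the $j$-th coordinate vector;
- the other unselected $\lambda_i$ are at most $\tau$, and their sum is $T'=\mu p+o(p)$;
- their contribution to $B$ is within $C\sqrt{n\tau p}$ of $T'I$ in spectral norm.

The vector $\sqrt{\lambda_j}z_j$ has density
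$$\frac{\Gamma(b_j)}{\Gamma(a_j-1)(\pi h)^{n/2}}\,(1+\|y\|^2/h)^{-b_j},$$
so the first requirement has probability at least $e^{-Cn\log n}$. By Lemma A.2(ii), (iii) and Lemma A.1, the other two have joint probability at least $e^{-m}/2$. The event thus has probability $e^{-o(m\rho)}$. On it,
$$G-B=g(I+R),\qquad g=\bar dp-T'\sim\Delta p,\qquad\|R\|^2\le Cn(1+\tau)/p.$$
In particular, $\|R\|\to0$ and $r\|R\|_F^2=o(n^2)$.

Given $B$, put $x=\nu g/r\sim L$. Restrict the selected eigenvalues to $\lambda_i=x(1+u_i)$ with $|u_i|\le1/\ell$. By Lemma A.2(ii), their prior dominates $(m/p)^re^{-m\rho(1+o(1))}$ times the law under which the $u_i$ are independent and uniform.

Under that law, the matrix in Lemma 2.1 is $\Psi=x(I+R')$ with $R'=O^T\mathrm{diag}(u_i)O$. We have $\|R'\|\le1/\ell$. A row of $O$ has expected fourth power of its norm equal to $n(n+2)/\{r(r+2)\}$, so $E\|R'\|_F^2\le n^2/(r\ell^2)$. Moreover,
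$$D\big((G-B)/r,\Psi\big)\le D(I+R,I+R')+2n(\nu^{-1}-1)\le C(\|R\|_F^2+\|R'\|_F^2)+4a.$$
Thus $rED=o(m\rho)$. By Lemma 2.1 and Jensen's inequality, the averaged density of the selected sum at $G-B$ is at least $Je^{-o(m\rho)}$.

The selected eigenvalues exceed $\tau$, so different selections give disjoint events. Summing over the $\binom{p-k}r\ge\{(p-k)/r\}^r$ selections proves (13).

**Step 2: the trace.** Lemma 2.1 with $r=p$ and Lemma A.2(iv) give $f_\Lambda(G)\le Je^{Cm\rho\ell}$ for every $\Lambda$. By (13), any set of $\Lambda$ with prior probability at most $e^{-cm\rho\ell^2}$ has vanishing posterior probability. By Lemma A.2(ii), for integers $s\ge0$,
$$\Pi(N\ge s)\le\frac{m^s}{s!}e^{-s\rho(1+o(1))}\le e^{m-s\rho(1+o(1))}.\tag{14}$$
Combining this with Lemma A.2(iii), we obtain, with posterior probability tending to one,
$$N\le m\ell^2,\qquad\sum_{i>N}\lambda_{[i]}=\mu p+o(mL).\tag{15}$$

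In (1), $\max_i|\gamma_i/b_i-1|\le n^{-1/3}$ with probability tending to one. Since $w_1\prec np$, we have $\sum_{i>k}c_i\sim n\bar dp$. Any $s$ of the $c_i$ sum to at most $kw_1+s(w_{k+1}+h)$, by Ky Fan's inequality. Hence
$$\min_i\lambda_i\ge n^{-C},\qquad\sum_i\lambda_{[i]}\sim\nu\bar dp,\qquad\sum_{i\le s}\lambda_{[i]}\le o(mL)+(1+o(1))\frac{s\nu\bar dp}n,\tag{16}$$
uniformly in $s$. Since $(1-\nu)\mu=O(\nu/n)$, (15) and (16) imply
$$\sum_{i\le N}\lambda_{[i]}\sim mL,\qquad N\ge(1-o(1))n\Delta/\bar d=n-o(m).\tag{17}$$
Let $\mathcal H$ be the set of $\Lambda$ satisfying (15)–(17), with deterministic error terms chosen so that $\Pi_n(\mathcal H)\to1$.

**Step 3: the length of the plateau.** Fix $\Lambda\in\mathcal H$, and now put $r=(N+k)\vee(n+1)=N+o(m)$. Select $r$ indices, including $1,\dots,k$ and those counted by $N$. Let $\Psi$ be the matrix in Lemma 2.1 for the selected eigenvalues. Let $B$ be the independent sum of $\lambda_iz_iz_i^T$ over the other indices. Its weights are at most $\tau$, and their sum is $T'=\mu p+o(p)$.

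Write $G'=G-B$ and $D=D(G'/r,\Psi)$. Only positive definite $G'$ contribute to $f_\Lambda(G)$. If $x_l$ are the eigenvalues of $\Psi^{-1}G'/r$, then $e^{1-x_l}\le e^{1/n}/(x_l+1/n)$. Therefore
$$\frac{e^{-D}}{\det G'}=\frac{\prod_le^{1-x_l}}{\det(r\Psi)}\le\frac e{\det(G'+r\Psi/n)}\le\frac e{\det(G'+n^{-C}I)}.\tag{18}$$

Fix a small $\delta'>0$, and let $Q$ count the singular values of $B-T'I$ that exceed $\delta'p$. By (8), the last determinant in (18) is at least $\{(\Delta-2\delta')p\}^nn^{-CQ}$. Since $p/\tau\succ n\log n$, Lemma A.1 gives
$$P(Q\ge q)\le e^{-\omega_nqn\log n},\qquad q\ge1,\tag{19}$$
for some $\omega_n\to\infty$. In particular, $En^{C(n+1)Q}\le2$ for large $n$.

Apply Lemma 2.1 conditionally on $B$, use (18) to the power $(n+1)/2$, and apply the Cauchy–Schwarz inequality. As $\delta'$ is arbitrary, we obtain, uniformly on $\mathcal H$,
$$f_\Lambda(G)\le J\,\frac{K_r}{K_m}\,e^{o(n^2)}\big(Ee^{-(r-n-1)D}\big)^{1/2},\tag{20}$$
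where the integrand is zero when $D=\infty$. The last factor is at most one. By (13), (14) and Lemma A.2(iv),
$$\Pi_n(\mathcal H,\ N=s)\le\exp\big[m\rho\{1-y+\log y+o(1+y+|\log y|)\}\big],$$
where $y=r/m$ and $r$ corresponds to $N=s$. For $|y-1|\ge\epsilon$, this is at most $e^{-cm\rho}$. Summing over $s\le m\ell^2$ shows that $N\sim m$ with posterior probability tending to one. We add this property to $\mathcal H$.

**Step 4: the height of the plateau.** We show that, with posterior probability tending to one,
$$\sum_{i\le N}|\lambda_{[i]}-L|=o(mL).\tag{21}$$
By (17), it suffices to control either the positive or the negative parts. Passing to subsequences, we may assume that $m/n\to1$ or that $m\ge(1+c)n$.

If $m/n\to1$, then $\mu\to0$ and $\nu\bar dp/n\sim L$. The last bound in (16) gives $\sum_{i\le N}(\lambda_{[i]}-L)_+=o(mL)$.

If $m\ge(1+c)n$, then $\nu\to1$, $m\rho\asymp n^2$, $rL\sim\Delta p$ and $r-n-1\succcurlyeq r$. Fix $\epsilon\in(0,1/2)$. Consider $\Lambda\in\mathcal H$ for which at least $\epsilon r$ selected eigenvalues are at most $(1-\epsilon)L$. Take $\delta$ from Lemma A.4, and put $\Phi=G'/(rL)$.

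If $\delta'$ is small enough, at most $k+Q$ singular values of $\Phi-I$ exceed $\delta$. By (19), $s_{\delta n}(\Phi-I)\le\delta$ outside probability $e^{-n^2}$. Apply Lemma A.4 to $\Psi/L$, conditionally on $B$. It gives $Ee^{-(r-n-1)D}\le e^{-c'n^2}$ for some $c'>0$. By (13), (14) and (20), these $\Lambda$ have posterior probability at most $e^{-c'n^2/2+o(n^2)}$. Since $\epsilon$ is arbitrary, $\sum_{i\le N}(L-\lambda_{[i]})_+=o(mL)$, and (21) follows.

Finally, $\lambda_{[i+k]}\le\lambda_{(i+k)}\le\lambda_{[i]}$, with $\lambda_{[i]}=0$ for $i>p-k$. Hence $\sum_i|\lambda_{(i+k)}-\lambda_{[i]}|\le k\lambda_{[1]}=o(mL)$ by (16). The theorem follows from (15), (21), $N\sim m$ and $\tau\prec L$. ∎

### Proof of Corollary 3.2

We have $L\asymp p/m$ for $a\le n$ and $L\asymp p/a$ for $a>n$, so $L\to\infty$. The Hoffman–Wielandt and Cauchy–Schwarz inequalities give
$$\|\Sigma-\Sigma_0\|_F^2\ge\frac1m\Big\{\sum_{k<i\le m}(\lambda_{(i)}-\lambda_{0,i})\Big\}^2 .$$
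By Theorem 3.1 and A2, the right side is $(1+o(1))mL^2$ with posterior probability tending to one. ∎

### Proof of Theorem 3.3

Put $w=n\lambda_{0,1}$ and $T=\sum_{i>k}\lambda_i$. By (8), A3 and A4, we have $w_j\asymp w_j-w_{j+1}\asymp w$ for $j\le k$.

Call an event *typical* if its posterior probability is at least $1-e^{-cn}$, where $c$ may depend on a fixed tolerance $\epsilon$. By (1) and A6, the eigenvalues and the entries of $V$ have polynomially bounded fourth moments. Complements of typical events therefore contribute exponentially small amounts to the expectations below.

**Step 1: separation from the non-spiked indices.** The event $\max_i|\gamma_i/b_i-1|\le\epsilon$ is typical. For $j\le k<i$, we have $a_i-a_j\succcurlyeq n$ and $b_i/b_j\ge1+c$. By (1) and Lemma A.6(i), typically
$$\max_{i>k}\lambda_i\le(1-c)\min_{j\le k}\lambda_j,\qquad\max_i\lambda_i\le\frac{Cw}n,\qquad T\le\frac{C(np+w)}a=o(w).\tag{22}$$

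Let $r\le k$, and suppose that $\lambda_{(r+1)}\le(1-c)\lambda_{(r)}$ is typical. Apply Lemma A.5 conditionally on $\Lambda$, after ordering the columns of $\Gamma$ by eigenvalue. Under (22) and this gap, $\kappa\le Cw/n$ and $\bar\kappa=o(w)$, so $\theta\succcurlyeq n$. By (12) and Lemma A.6(iii), for every $\delta\in(0,1)$,
$$\Pi_n(1-M^2>\epsilon)\le e^{-cn}+n^C\delta^{1/(2k)}+\delta^{-2}e^{-c\epsilon n}.$$
Taking $\delta=e^{-c\epsilon n/4}$ shows that, for every fixed $\epsilon>0$, typically
$$M^2\ge1-\epsilon,\qquad Z\le C\epsilon w.\tag{23}$$
By (22), this applies with $r=k$.

**Step 2: separation between the spikes.** Let $\sigma$ be the permutation of $1,\dots,k$ with $c_{\sigma(1)}\ge\dots\ge c_{\sigma(k)}$. Put
$$Z_r=\sum_{j\le r}(w_j-V_{\sigma(j)\sigma(j)})\in[0,kw_1],\qquad Z_0=0 .$$
The $j$-th eigenvalue of the leading $k\times k$ block of $V$ is at most $w_j$, and the deficits sum to $Z_k$. By (23) and Lemma A.6(ii), for every fixed $\epsilon>0$ we typically have $|c_{\sigma(j)}-w_j|\le\epsilon w$ for all $j\le k$. Ky Fan's inequality also gives
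$$\max_{i>k}c_i\le h+w_{k+1}+Z_k.\tag{24}$$
Since $a_k\prec n$ and $p/a\prec w/n$, it follows that, for every small fixed $\epsilon$, typically
$$\lambda_{(j)}=\lambda_{\sigma(j)},\qquad|n\lambda_{(j)}-w_j|\le\epsilon w\quad(j\le k),\qquad\max_{i>k}\lambda_i\le\epsilon w/n.\tag{25}$$
Thus (23) holds for every $r\le k$, and typically its $Z$ equals $Z_r$.

**Step 3: the expected deficit.** The inequalities in (22) and (25) involve only $\Lambda$. They imply $\bar\kappa=(r+O(\epsilon))T+O(w/n)$, with constants independent of small $\epsilon$. Integrate the first bound in (12) over these $\Lambda$, and use (23). As $\epsilon$ is arbitrary,
$$E_nZ_r=(r+o(1))E_nT+O(w/n),\qquad r\le k.\tag{26}$$
By (1),
$$E_nT=\sum_{i>k}\frac{E_nc_i}{n+2a_i-4}\le\frac{\sum_{i>k}w_i+(p-k)h+E_nZ_k}{n+2a-4},$$
with equality if $a_p=a$. Together with (8) and (26), this gives
$$E_nT\le(1+o(1))\frac{n\bar dp}{n+2a}+O(w/n^2),\tag{27}$$
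again with equality if $a_p=a$.

**Step 4: the order of the first $k$ indices.** Fix a permutation $s$, and put $A_r=\sum_{l\le r}(a_{s(l)}-a_l)\ge0$. Typically $c_{\sigma(r)}\ge(1+c)c_{\sigma(r+1)}$ for $r<k$. When this holds and $\sigma=s$, sorting the first $k$ columns multiplies the density in (1) by
$$\prod_{r<k}\big(c_{\sigma(r)}/c_{\sigma(r+1)}\big)^{A_r}\ge e^{c'|a_{s(j)}-a_j|}.$$
This part of $\{\sigma=s\}$ thus has posterior probability at most $e^{-c'|a_{s(j)}-a_j|}$. Hence $E_n|a_{\sigma(j)}-a_j|=O(1)$. Since $\sigma$ is a function of $\Gamma$, (1) and (25) give
$$E_n\lambda_{(j)}=\frac{E_nc_{\sigma(j)}}{n+2a_j-4}+O\Big(\frac w{n^2}\Big),\qquad c_{\sigma(j)}=w_j+h-Z_j+Z_{j-1}.$$
Now (26) and (27) prove (2).

**Step 5: eigenvectors and covariance.** By (26) and (27), $E_nZ_r\le C(p+\lambda_{0,1})=Cw(d+n^{-1})$. Hence $E_nZ_r^2\le Cw^2(d+n^{-1})$. The bound $gu\le Z$ in Lemma A.5, used for $r=j$ and $r=j-1$, shows that typically
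$$1-(\hat\xi_j^T\xi_{(j)})^2=\sum_{l\ne j}\Gamma_{l\sigma(j)}^2\le C(Z_j+Z_{j-1})/w.$$
Together with (9), this proves (3).

By (1), (25) and the formula for $c_{\sigma(j)}$,
$$E_n(\lambda_{(j)}-\hat\lambda_j)^2\le C\lambda_{0,1}^2(d+n^{-1}+a_k^2/n^2).$$
By (1), (24) and $a\succcurlyeq n$,
$$E_n\sum_{i>k}\lambda_{(i)}^2\le\frac C{a^2}E_n\big[(p+Z_k)(np+Z_k)\big]\le C\Big\{\frac{np^2}{a^2}+\lambda_{0,1}^2(d+n^{-1})\Big\}.$$
Finally, separating the first $k$ terms in the two spectral decompositions gives
$$\|\Sigma-\Sigma_0\|_F^2\le C\Big[\sum_{j\le k}\big\{(\lambda_{(j)}-\lambda_{0,j})^2+\lambda_{0,j}^2\big(1-(\xi_{0,j}^T\xi_{(j)})^2\big)\big\}+\sum_{i>k}\lambda_{(i)}^2+p\Big].$$
These bounds, (3) and (9) prove (4). ∎

### Proof of Corollary 3.4

In both parts $d\to0$. By (8), the shapes (5) are ordered and satisfy $2\le a_j\le2+Cnd$, so A5 holds. Also $a\lambda_{0,1}\succ p$. Thus (2) and (8) give
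$$E_n\lambda_{(j)}-\lambda_{0,j}=-\alpha_j\frac{\bar dp}{n+2a}+O_p\Big(\sqrt{\frac pn}+\frac{\lambda_{0,1}}{\sqrt n}\Big).\tag{28}$$
By the definition of $a^*$,
$$\frac p{a^*}=\sqrt{\frac pn}\vee\frac p{n^{3/2}},\qquad\frac{np^2}{(a^*)^2}=p\vee\frac{p^2}{n^2}.$$
Since $p/n\preccurlyeq\lambda_{0,1}$, part (i) follows from (28), (3) and (4).

For (ii), put $\omega=a^*/a$, so that $1\prec\omega\preccurlyeq\sqrt n$ and $\lambda_{0,1}=\sqrt\omega\,p/n\prec p$. The first term in (28) has order $\omega p/a^*$. The remainder, which is also the error allowed by (6), is $O_p(\sqrt\omega\,p/a^*)$. Hence (6) fails. It still fails with the factor $n^\delta$ when $\omega\ge n^c$ and $\delta<c/2$.

Corollary 3.2 applies with $m=n$. It bounds the posterior loss below by a constant multiple of $\omega^2(p\vee p^2/n^2)$. This dominates $p+\sqrt\omega\,p^2/n^2+\omega p^2n^{-3+2\delta}$ for $\delta\le1/2$, which proves the claims about (7). ∎
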